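# On the Time Average of Generative Models learned with Semi-discrete Optimal Transport Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Wasserstein generative model can be fitted to a finite dataset by stochastic gradient steps on the generator and on a dual variable. When the dual variable is too slow, this algorithm may oscillate or collapse to one data point. We ask what it learns in that regime, and show that it learns the data distribution exactly, on time average. The result covers every smooth network with an affine output layer, clipped weights and a compact connected input space, however poor its expressive power. With a constant generator step and dual steps $n^{-1/2}$, the generator is close to a single data point at most iterations. Yet the mixture of the first $N$ generated distributions has expected transport cost $O(N^{-1/2})$ to the data. With a small constant dual step $\gamma$, the long-run cost is of exact order $\gamma$. No convexity, optimization oracle or injected noise is used. For a Dirac generator with step $\eta$, the long-run cost is at most $\gamma/2\eta$ for every dataset. For general generators, we prove that the constants must be exponentially large, because the algorithm can first stay near an optimal generator for a very long time.

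## 1 Introduction

A generative model is a family of distributions $\mu_\theta=g_\theta\sharp\zeta$, obtained by passing a noise with law $\zeta$ through a network $g_\theta$. Given a data distribution $\nu$ and an optimal transport (OT) cost $W$, it is trained by solving

$$\min_{\theta\in\Theta}h(\theta),\qquad h(\theta)=W(\mu_\theta,\nu).\tag{1}$$

An algorithm for (1) is usually judged by its iterates $\theta_n$, and a run that does not settle is counted as a failure. This paper studies such runs as a whole.

### 1.1 The alternate algorithm and its time average

When $\nu$ has finite support, $h(\theta)$ is the maximum of a semi-dual function $H(\psi,\theta)$ over a vector $\psi$ with one entry per data point. Anonymous (n.d.) give conditions under which $\nabla h(\theta)=\nabla_\theta H(\psi_*,\theta)$ at an optimal $\psi_*$. They also show that this formula fails at every $\theta$ for the Dirac generator $\mu_\theta=\delta_\theta$ and two data points. In their experiments, alternating gradient steps on $\psi$ and $\theta$ leads to stabilization, oscillation or collapse, depending on the step sizes. For a disk generator, warm-starting $\psi$ increases the oscillations.

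A warm-started dual variable records how often each data point has been used as a target. This suggests looking at the mixture

$$\bar\mu_N=\frac1N\sum_{n=0}^{N-1}\mu_{\theta_n},\tag{2}$$

which is sampled by picking a checkpoint at random. Our question is the following: *when the algorithm fails to solve (1), what does $\bar\mu_N$ approach?*

### 1.2 Related works

Convergence results for nonconvex descent-ascent typically make the maximizing player fast (Fiez & Ratliff, 2020; Li et al., 2022; Lin et al., 2024). Li et al. (2022) and Ha (2026) show that convergence can fail otherwise. We work in the opposite regime and identify a limit although the iterates have none.

Generators that hop from mode to mode were described by Metz et al. (2017), and Goodfellow (2016) relates collapse to an exchange of the minimum and the maximum. Farnia & Ozdaglar (2020) observed that training against a frozen discriminator destroys sample quality. Wang et al. (2016) used mixtures of checkpoints in experiments.

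The closest guarantees concern mixed equilibria (Arora et al., 2017). For games that are concave in the discriminator, Grnarova et al. (2018) obtain an $O(N^{-1/2})$ rate for the mixture of the iterates. Their method calls an oracle that minimizes globally over the generator at each iteration. Hsieh et al. (2019) and Domingo-Enrich et al. (2020) evolve distributions over parameters, using Langevin sampling or populations of particles. Here a single nonconvex network takes one ordinary stochastic gradient step per iteration. We know of no earlier convergence theorem for (2) in that situation.

Two ideas in our proofs come from elsewhere. The first is that a bounded dual variable enforces constraints on average, as in dual subgradient methods (Nedić & Ozdaglar, 2009) and herding (Welling, 2009; Gelfand et al., 2010). Lemma 1 is an instance of it. The second is that stochastic gradient descent is attracted to states where its noise vanishes (Wojtowytsch, 2023; Chen et al., 2023). The global result of Wojtowytsch (2023) assumes a noise that is spread out in parameter space. We make no such assumption, and our estimate must hold uniformly over a moving family of nonsmooth losses.

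### 1.3 Contributions and outline

We study the warm-started algorithm with one dual step per iteration, where the two updates share a batch and its assignments.

- For the Dirac generator, the time average is asymptotically at least as good as the solution of (1). Its cost is at most $\gamma/2\eta$, whatever the dimension, size and geometry of the dataset (Theorem 1). This order is sharp (Proposition 1).
- For general networks, we construct a bounded Lyapunov function that decreases in expectation by the cost of the current assignment (Theorem 2). Hence training against any frozen dual variable, even an optimal one, ends almost surely in collapse to a data point (Corollary 1).
- Our main result is that $\bar\mu_N\to\nu$ almost surely when the dual steps decrease slowly to zero (Theorem 3). For a constant dual step, the error has exact order $\gamma$ (Proposition 2).
- The constant in Theorem 3 must in general be exponential in the ratio of batch size to generator step (Proposition 3).

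Section 2 sets up the problem and treats the Dirac generator. Section 3 constructs the Lyapunov function, Section 4 proves the main result, and Section 5 discusses its time scale.

## 2 The Learning Problem

### 2.1 Semi-discrete optimal transport

Let $\mathcal Y=\{y_1,\dots,y_J\}\subset\mathbb R^d$ with $J\ge2$ and $\Delta=\min_{j\ne k}|y_j-y_k|>0$. Let $\nu=\sum_j\nu_j\delta_{y_j}$ with all $\nu_j>0$. We identify measures on $\mathcal Y$ with vectors of $\mathbb R^J$, whose canonical basis is $(\mathbf 1_j)$. Euclidean and Frobenius norms are written $|\cdot|$. We set $\bar y=\sum_j\nu_jy_j$ and $\operatorname{Var}\nu=\sum_j\nu_j|y_j-\bar y|^2$.

The ground cost is $c(x,y)=\frac12|x-y|^2$, and $W(\mu,\nu)$ is the minimum of $\int c\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. For $\psi\in\mathbb R^J$, put

$$\psi^c(x)=\min_j\ \big[c(x,y_j)-\psi_j\big],\qquad H(\psi,\theta)=\int\psi^c\,d\mu_\theta+\langle\psi,\nu\rangle .$$

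The *label* of $x$ is the smallest minimizing index, and $T_\psi(x)$ is the corresponding data point. The *assignment cost* is

$$\ell(\psi,\theta)=\int c(x,T_\psi(x))\,d\mu_\theta(x).$$

We allow $\mu_\theta$ to charge the Laguerre interface, that is, the set where ties occur.

### 2.2 Generators and algorithm

**Definition 1** (Hypothesis (N)). *The generator satisfies Hypothesis (N) if the following holds.*

1. *The support $\mathcal Z\subset\mathbb R^s$ of $\zeta$ is compact and connected.*
2. *We have $g_\theta(z)=Af(w,z)+\beta$, with $\theta=(w,A,\beta)\in\Theta=\mathcal W\times\mathcal A\times\mathcal B$. The set $\mathcal W$ of hidden weights and the set $\mathcal A$ of output matrices are finite-dimensional, compact and convex, and $0\in\mathcal A$. The set $\mathcal B$ is a closed ball containing all the points $y_j-Af(w,z)$.*
3. *The map $f$ is differentiable in $w$ near $\mathcal W$. Both $f$ and $D_wf$ are continuous on $\mathcal W\times\mathcal Z$, and $D_wf$ is Lipschitz in $w$, uniformly in $z$.*

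This covers perceptrons of any width and depth with ELU, tanh or softplus activations, an affine output layer, clipped weights and uniform noise on a cube. It also covers the Dirac and one-ellipse generators of Anonymous (n.d.), with bounded parameters. The support $g_\theta(\mathcal Z)$ of $\mu_\theta$ is connected and $\Theta$ is compact, so $\min_\Theta h>0$. Thus no generator reproduces $\nu$.

Hypothesis (N) is assumed throughout. We fix $L\ge1+\max|f|^2$ such that all the maps $\theta\mapsto\nabla_\theta c(g_\theta(z),y_j)$ are $L$-Lipschitz on $\Theta$. We set $R=\max_{\theta,z,j}|g_\theta(z)-y_j|$. The constant generators $y_j$ belong to the model, so $R\ge\Delta$.

**Algorithm 1.** Fix a batch size $b\ge1$, a step $\eta\in(0,1/L]$ and nonincreasing steps $\gamma_n\in(0,1]$. Start from $\psi_0=0$ and any $\theta_0\in\Theta$. At iteration $n$, draw fresh independent samples $z_1,\dots,z_b$ from $\zeta$. Let $j_i$ be the label of $x_i=g_{\theta_n}(z_i)$ for $\psi_n$, and put

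$$\mathcal L_n(\theta)=\frac1b\sum_{i=1}^bc(g_\theta(z_i),y_{j_i}),\qquad\hat p_n=\frac1b\sum_{i=1}^b\mathbf 1_{j_i}.$$

With $\Pi_\Theta$ the Euclidean projection, update

$$\theta_{n+1}=\Pi_\Theta\big(\theta_n-\eta\nabla\mathcal L_n(\theta_n)\big),\qquad\psi_{n+1}=\psi_n+\gamma_n(\nu-\hat p_n).\tag{3}$$

These are the usual stochastic descent and ascent steps on $H$, the second being that of Genevay et al. (2016). We write $\ell_n=\ell(\psi_n,\theta_n)$ and $p_n=T_{\psi_n}\sharp\mu_{\theta_n}$. They are the conditional expectations of $\mathcal L_n(\theta_n)$ and $\hat p_n$ given the past.

### 2.3 The dual variable counts the assignments

**Lemma 1.** *Let $S=J(R^2+2)$. Then $\|\psi_n\|_1\le S$ for all $n$, and*

$$\Big\|\frac1N\sum_{n<N}\hat p_n-\nu\Big\|_1\le\frac{2S}{N\gamma_{N-1}}.\tag{4}$$

*Moreover,*

$$W(\bar\mu_N,\nu)\le\frac1N\sum_{n<N}\ell_n+\frac{R^2}4\Big\|\frac1N\sum_{n<N}p_n-\nu\Big\|_1.\tag{5}$$

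*Proof.* We show that dual steps preserve the convex set

$$Q=\Big\{\psi:\ \sum_j\psi_j=0,\ \min_j\psi_j\ge-\tfrac12R^2-1\Big\}.$$

The sum of the coordinates is conserved. Coordinate $j$ decreases only if $j$ is the label of a generated point. In that case $\psi_j\ge\max_k\psi_k-R^2/2\ge-R^2/2$, and the decrease is at most $1$. Hence $\psi_n\in Q$, which gives $\|\psi_n\|_1\le S$.

Summation by parts gives

$$\sum_{n<N}(\nu-\hat p_n)=\frac{\psi_N}{\gamma_{N-1}}-\sum_{n=1}^{N-1}\Big(\frac1{\gamma_n}-\frac1{\gamma_{n-1}}\Big)\psi_n,$$

and (4) follows because $1/\gamma_n$ is nondecreasing.

The average of the plans $(\mathrm{Id},T_{\psi_n})\sharp\mu_{\theta_n}$ couples $\bar\mu_N$ with $\bar p=\frac1N\sum p_n$, at cost $\frac1N\sum\ell_n$. It becomes a coupling with $\nu$ after reassigning a mass $\frac12\|\bar p-\nu\|_1$, at unit cost at most $R^2/2$. This proves (5). □

The data points are therefore targeted with the right frequencies. The remaining task is to show that the generated points reach their targets.

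### 2.4 The Dirac generator

Let $g_\theta(z)=\theta$, so that $\eta\in(0,1]$ and $\theta_{n+1}=(1-\eta)\theta_n+\eta y_{j_n}$, where $j_n$ is the label of $\theta_n$. Here $h(\theta)=h_*+\frac12|\theta-\bar y|^2$, with $h_*=\frac12\operatorname{Var}\nu$.

**Theorem 1.** *For the Dirac generator and a constant dual step $\gamma$,*

$$W(\bar\mu_N,\nu)\le(1-\eta)\Big(h_*-\frac1N\sum_{n<N}\big(h(\theta_n)-h_*\big)\Big)+O(1/N),\tag{6}$$

$$\limsup_{N\to\infty}W(\bar\mu_N,\nu)\le\frac{(1-\eta)^2}{2-\eta}\,(1-|\nu|^2)\,\frac\gamma\eta\le\frac\gamma{2\eta}.\tag{7}$$

By (6), the mixture improves on the optimal value of (1) by at least the average amount by which the iterates miss it.

*Proof.* Couple $\theta_{n+1}$ with $y_{j_n}$. By (4), the marginals of this plan differ from $\bar\mu_N$ and $\nu$ by a mass $O(1/N)$. Hence

$$W(\bar\mu_N,\nu)\le\frac{(1-\eta)^2}N\sum_{n<N}\ell_n+O(1/N).\tag{8}$$

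Next, average the identity

$$|\theta_{n+1}-\bar y|^2=(1-\eta)|\theta_n-\bar y|^2+\eta|y_{j_n}-\bar y|^2-2\eta(1-\eta)\ell_n$$

and use (4). This gives $\frac{1-\eta}N\sum\ell_n=h_*-\frac1{2N}\sum|\theta_n-\bar y|^2+O(1/N)$, which proves (6).

For (7), test the minimum defining $H(\psi_{n+1},\theta_{n+1})$ with the old label $j_n$:

$$\begin{aligned}H(\psi_{n+1},\theta_{n+1})&\le(1-\eta)^2\ell_n+\langle\psi_{n+1},\nu-\mathbf 1_{j_n}\rangle\\&=H(\psi_n,\theta_n)-\eta(2-\eta)\ell_n+\gamma|\nu-\mathbf 1_{j_n}|^2.\end{aligned}$$

By Lemma 1, $H(\psi_n,\theta_n)$ is bounded and the average of $|\nu-\mathbf 1_{j_n}|^2$ tends to $1-|\nu|^2$. Sum over $n$ and apply (8). □

The order $\gamma/\eta$ is attained on the counter-example of Anonymous (n.d., Proposition 2).

**Proposition 1.** *Let $\nu=\frac12(\delta_{-1}+\delta_1)$, $\theta_0\in[-1,1]$ and $\gamma\le\eta\le\frac18$. For the Dirac generator, $\liminf_NW(\bar\mu_N,\nu)\ge\gamma/(120\eta)$.*

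*Proof.* Let $\sigma_n=\pm1$ be the target at step $n$, and let $t_n$ be half the dual value at $1$ minus half the dual value at $-1$. Then

$$\sigma_n(\theta_n+t_n)\ge0,\qquad t_{n+1}=t_n-\gamma\sigma_n/2.$$

Since $|\theta_n|\le1$, induction gives $|t_n|\le1+\gamma/2$. A run of equal targets therefore has length at most $4/\gamma+2\le5/\gamma$.

If $\sigma_n=1$ and $\sigma_{n+1}=-1$, then $\theta+t$ did not increase at step $n$. Thus $\eta(1-\theta_n)\le\gamma/2$, and $\theta_{n+1}\ge\theta_n\ge\frac12$. By symmetry, every maximal run after the first crosses $[-\frac12,\frac12]$. The steps have length at most $2\eta$, so each such run has at least $\lfloor1/(2\eta)\rfloor\ge1/(3\eta)$ iterates in this interval. Each of them costs at least $\frac18$ in any coupling. □

## 3 Generator Updates with a Frozen Dual Variable

The proof of Theorem 1 does not extend to networks, because $H(\psi,\cdot)$ may have local minima where $\ell$ is large. Section 5 gives an example. We replace $H$ by a function that exploits rare batches.

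In this section $\psi$ and $\theta$ are fixed. We write $x_i$, $j_i$ and $\mathcal L$ for the points, labels and loss of one batch, and $\theta^+$ for the updated parameter. We also set $r_i=x_i-y_{j_i}$ and $\bar r=\frac1b\sum_ir_i$.

### 3.1 Effect of one batch

Define

$$m(\theta)=\min_{z\in\mathcal Z}\psi^c(g_\theta(z)),\qquad d_j(\theta)=\min_{z\in\mathcal Z}|g_\theta(z)-y_j|,\qquad V_j(\theta)=\tfrac12|A|^2+\tfrac12|\beta-y_j|^2 .$$

The function $V_j$ measures how far the output layer is from that of the constant generator $y_j$. It does not involve the hidden weights.

**Lemma 2.** *For every batch,*

$$m(\theta^+)\le\frac1b\sum_i\psi^c(x_i)-\frac\eta2|\bar r|^2.\tag{9}$$

*If all the labels equal $j$, then also*

$$d_j(\theta^+)^2\le\frac1b\sum_i|r_i|^2-\eta|\bar r|^2,\qquad V_j(\theta^+)\le V_j(\theta)-\eta\mathcal L(\theta).\tag{10}$$

*Proof.* The projection acts separately on $w$, $A$ and $\beta$. It is inactive on $\beta$, because $\eta\le1$ and

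$$\beta-\eta\bar r=(1-\eta)\beta+\frac\eta b\sum_i\big(y_{j_i}-Af(w,z_i)\big)\in\mathcal B .$$

Hence $|\theta^+-\theta|\ge\eta|\bar r|$. The projection inequality gives $\langle\nabla\mathcal L(\theta),\theta^+-\theta\rangle\le-|\theta^+-\theta|^2/\eta$. Since $\nabla\mathcal L$ is $L$-Lipschitz and $\eta L\le1$,

$$\mathcal L(\theta^+)\le\mathcal L(\theta)-\frac{|\theta^+-\theta|^2}{2\eta}\le\mathcal L(\theta)-\frac\eta2|\bar r|^2 .$$

Now (9) follows from $m(\theta^+)\le\mathcal L(\theta^+)-\frac1b\sum_i\psi_{j_i}$. When all labels equal $j$, the first part of (10) follows from $d_j(\theta^+)^2\le2\mathcal L(\theta^+)$.

The second part is the classical least-mean-squares inequality for the last layer. Let $U$ be the matrix $[A,\ \beta-y_j]$ and let $F_i=(f(w,z_i),1)$, so that $r_i=UF_i$. The gradient of $\mathcal L$ in $U$ is $U'=\frac1b\sum_ir_iF_i^T$. It satisfies $\langle U,U'\rangle=2\mathcal L(\theta)$ and $|U'|^2\le2L\mathcal L(\theta)$. Therefore $\frac12|U-\eta U'|^2\le V_j(\theta)-\eta\mathcal L(\theta)$. Projecting on $\mathcal A$ does not increase $|A|$, because $0\in\mathcal A$. □

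For $t>0$, put

$$\omega(t)=\inf_{\theta\in\Theta,\,z\in\mathcal Z}\mu_\theta\big(\bar B(g_\theta(z),t)\big).$$

This number is positive. Indeed, $g$ is uniformly continuous on $\Theta\times\mathcal Z$, and by compactness the balls of a fixed radius centered in $\mathcal Z$ have $\zeta$-mass bounded below.

### 3.2 A potential with two branches

Let $\bar V=\max_{j,\theta}V_j(\theta)\ge\Delta^2/2$, and set

$$\delta=\frac{\sqrt\eta\,\Delta}{6b},\quad\varepsilon=\frac{\delta^2}{2\bar V},\quad\rho=\frac{\eta\delta^2}{16R},\quad a=\frac{\varepsilon\eta\delta^2}8,\quad q=\frac1b\Big(\frac{\omega(\rho)}J\Big)^b .\tag{11}$$

None of these constants depends on $(\psi,\theta)$. They satisfy $\varepsilon V_j\le\delta^2/2$, $\rho\le\eta\delta/16$ and $a\le\eta\delta^2/16$. Define

$$P(\psi,\theta)=\min\Big\{m(\theta)+\delta^2,\ \min_{j:\,d_j(\theta)\le\delta}\big[\varepsilon V_j(\theta)-\psi_j\big]\Big\},\tag{12}$$

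with $\min\emptyset=+\infty$. This function is Borel, and it is $1$-Lipschitz in $\psi$ for the sup norm.

The first branch follows the lowest point of the support until it reaches a data point. The second then follows the contraction of the network onto that point. We write $P=P(\psi,\theta)$ and $P^+=P(\psi,\theta^+)$.

**Lemma 3.** *For every $(\psi,\theta)$ there are events $G\subset E$, depending on the batch, such that $\mathbb P(G)\ge q\,\mathbb P(E)$ and*

$$P^+\le P-a\ \text{ on }G,\qquad P^+\le P-\varepsilon\eta\mathcal L(\theta)\ \text{ outside }E.$$

*Proof.* We begin with two observations.

First, for $x\in g_\theta(\mathcal Z)$, let $G_x$ be the event that all the $x_i$ lie in $\bar B(x,\rho)$ and have a common label. Some label has mass at least $\omega(\rho)/J$ in this ball, so $\mathbb P(G_x)\ge q$.

Second, suppose that $P=\varepsilon V_j(\theta)-\psi_j$ and that all the $x_i$ lie in $\bar B(y_j,2\delta)$. Suppose also that $b'\ge1$ of the labels equal some $k\ne j$, while the others equal $j$. Then

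$$|\bar r|=\Big|\frac1b\sum_i(x_i-y_j)+\frac{b'}b(y_j-y_k)\Big|\ge\frac\Delta b-2\delta\ge\frac\Delta{2b}.$$

Since $\psi^c(x_i)\le2\delta^2-\psi_j\le2\delta^2+P$, inequality (9) gives

$$P^+\le m(\theta^+)+\delta^2\le P+3\delta^2-\frac{\eta\Delta^2}{8b^2}=P-\frac32\delta^2\le P-a.\tag{13}$$

We now distinguish three cases.

*Case 1: $P=m(\theta)+\delta^2$.* Choose $x$ in the support with $\psi^c(x)=m(\theta)$. Let $G=G_x$, and let $E$ be the sure event. On $G$, let $k$ be the common label. The function $\psi^c$ is $R$-Lipschitz on generated points, so

$$-\psi_k\le\psi^c(x_i)\le m(\theta)+R\rho.$$

If $|x-y_k|\le\delta$, the second branch of (12) would give $P\le\delta^2/2+m(\theta)+R\rho<P$. Hence $|x-y_k|>\delta$, and $|\bar r|\ge\delta-\rho\ge\delta/2$. By (9),

$$P^+\le P+R\rho-\eta\delta^2/8=P-\eta\delta^2/16\le P-a.$$

In the two other cases, $P=\varepsilon V_j(\theta)-\psi_j$ for some $j$ with $d_j(\theta)\le\delta$.

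*Case 2: the support is not contained in $\bar B(y_j,\delta)$.* By connectedness, it contains a point $x$ with $|x-y_j|=\delta$. Let $G=G_x$, and let $E$ be the sure event. If the common label is not $j$, then (13) applies. If it is $j$, then (10) gives

$$d_j(\theta^+)^2\le(\delta+\rho)^2-\eta(\delta-\rho)^2\le\delta^2+3\delta\rho-\eta\delta^2/4\le\delta^2.$$

So $j$ remains admissible in (12). Since $\mathcal L(\theta)\ge\delta^2/8$, the second part of (10) gives $P^+\le P-a$.

*Case 3: the support is contained in $\bar B(y_j,\delta)$.* Let $E$ be the event that some label differs from $j$. Outside $E$, (10) gives $d_j(\theta^+)\le\delta$ and $P^+\le P-\varepsilon\eta\mathcal L(\theta)$.

Let $p=T_\psi\sharp\mu_\theta$, and let $k$ be a most probable label other than $j$. Then $p_k\ge(1-p_j)/J$ and $p_j+p_k\ge1/J$. Let $G$ be the event that $j_1=k$ and all labels lie in $\{j,k\}$. Inequality (13) holds on $G$. Finally, $\mathbb P(E)\le b(1-p_j)$, so

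$$\mathbb P(G)=p_k(p_j+p_k)^{b-1}\ge\frac{1-p_j}{J^b}\ge q\,\mathbb P(E).\qquad\square$$

### 3.3 The Lyapunov function

The potential $P$ may increase on average. An exponential transform gives the rare event $G$ enough weight to compensate.

**Theorem 2.** *For every $S>0$ there are a constant $C_0$ and a Borel function $\Lambda:[-S,S]^J\times\Theta\to[0,C_0]$, which is $C_0$-Lipschitz in $\psi$ for the sup norm, such that*

$$\mathbb E\,\Lambda(\psi,\theta^+)\le\Lambda(\psi,\theta)-\ell(\psi,\theta)\qquad\text{for all }(\psi,\theta).\tag{14}$$

*Proof.* Let $M=a^{-1}\log(2/q)$. By Lemma 3,

$$\begin{aligned}\mathbb E\,e^{M(P-P^+)}&\ge e^{Ma}\,\mathbb P(G)+\mathbb E\big[1+M\varepsilon\eta\mathcal L(\theta);E^c\big]\\&\ge1+\mathbb P(E)+M\varepsilon\eta\,\mathbb E[\mathcal L(\theta);E^c].\end{aligned}$$

We have $\mathcal L(\theta)\le R^2/2$ and $M\varepsilon\eta=8\delta^{-2}\log(2/q)\ge2/R^2$. Therefore

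$$\mathbb E\,e^{-MP^+}\ge e^{-MP}\Big(1+\frac2{R^2}\,\ell(\psi,\theta)\Big).$$

For $\|\psi\|_\infty\le S$ we have $-S\le P\le S+R^2$. All the claims then hold with

$$\Lambda=\frac{R^2}2e^{M(S+R^2)}\big(e^{MS}-e^{-MP}\big),\qquad C_0=(1+M)\frac{R^2}2e^{M(2S+R^2)}.\qquad\square$$

We next check that a small assignment cost means collapse to a single point. Put

$$D(\theta)=\frac12\int\operatorname{dist}(x,\mathcal Y)^2d\mu_\theta(x),\qquad\operatorname{col}(\theta)=\min_jW(\mu_\theta,\delta_{y_j}).$$

Clearly $D(\theta)\le\ell(\psi,\theta)$ for all $\psi$. We say that $\theta$ is *localized at $j$* if $g_\theta(\mathcal Z)$ lies in the open ball $B(y_j,\Delta/3)$.

**Lemma 4.** *If a point of $g_\theta(\mathcal Z)$ is at distance at least $2t$ from $\mathcal Y$, then $D(\theta)\ge t^2\omega(t)/2$. There are constants $D_0,C_1>0$ such that $D(\theta)\ge D_0$ whenever $\theta$ is not localized, and $\operatorname{col}(\theta)\le C_1D(\theta)$ for all $\theta$.*

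*Proof.* The first claim follows from the definition of $\omega$. The balls $B(y_j,\Delta/3)$ are open and disjoint. A connected support that lies in none of them therefore has a point outside their union. Taking $t=\Delta/6$ gives $D_0$. If $\theta$ is localized, then $\operatorname{col}(\theta)=D(\theta)$. Otherwise $\operatorname{col}(\theta)\le R^2/2\le R^2D(\theta)/(2D_0)$. □

**Corollary 1.** *Fix any $\psi\in\mathbb R^J$ and run only the generator update in (3). Almost surely, there is an index $j$ such that $g_{\theta_n}\to y_j$ uniformly on $\mathcal Z$.*

*Proof.* Summing (14) gives $\sum_n\mathbb E\mathcal L_n(\theta_n)=\sum_n\mathbb E\ell_n\le C_0$. So $\ell_n\to0$ and $\mathcal L_n(\theta_n)\to0$ almost surely. By Lemma 4, $\sup_z\operatorname{dist}(g_{\theta_n}(z),\mathcal Y)\to0$, and $\theta_n$ is eventually localized. Moreover,

$$|\theta_{n+1}-\theta_n|\le\eta\max\|D_\theta g\|\sqrt{2\mathcal L_n(\theta_n)}\to0.$$

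By uniform continuity of $g$, the index of localization is eventually constant. □

## 4 Time Average of the Generated Distributions

### 4.1 Convergence to the data distribution

We return to Algorithm 1 and set

$$\Gamma_N=\frac1N\sum_{n<N}\gamma_n+\frac1{N\gamma_{N-1}}.$$

For $\gamma_n=(n+1)^{-1/2}$, we have $\Gamma_N\le3/\sqrt N$.

**Theorem 3.** *Under Hypothesis (N), there is a constant $C$, independent of $N$, $\theta_0$ and $(\gamma_n)$, such that*

$$\mathbb E\Big[W(\bar\mu_N,\nu)+\frac1N\sum_{n<N}\operatorname{col}(\theta_n)\Big]\le C\,\Gamma_N.\tag{15}$$

*Almost surely, the upper limit of the quantity in brackets is at most $C\limsup_N\Gamma_N$. If $\gamma_n\to0$ and $n\gamma_n\to\infty$, then almost surely:*

1. *$W(\bar\mu_N,\nu)\to0$;*
2. *for each $j$, the fraction of iterations at which $\theta_n$ is localized at $j$ tends to $\nu_j$;*
3. *$\frac1N\sum_{n<N}h(\theta_n)\to\operatorname{Var}\nu=2W(\delta_{\bar y},\nu)$.*

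Thus the checkpoints are on average twice as costly as the constant generator $\bar y$, while their mixture is asymptotically exact.

*Proof.* Apply Theorem 2 with the constant $S$ of Lemma 1, and write $\Lambda_n=\Lambda(\psi_n,\theta_n)$. Let $\xi_n$ be $\Lambda(\psi_n,\theta_{n+1})$ minus its conditional expectation given the past. Since $\|\psi_{n+1}-\psi_n\|_\infty\le\gamma_n$, (14) gives

$$\ell_n\le\Lambda_n-\Lambda(\psi_n,\theta_{n+1})+\xi_n\le\Lambda_n-\Lambda_{n+1}+C_0\gamma_n+\xi_n.$$

Hence

$$\sum_{n<N}\ell_n\le C_0\Big(1+\sum_{n<N}\gamma_n\Big)+\sum_{n<N}\xi_n.\tag{16}$$

Both $\xi_n$ and $\hat p_n-p_n$ are bounded martingale differences, so their averages tend to zero almost surely. By orthogonality,

$$\mathbb E\Big\|\frac1N\sum_{n<N}(\hat p_n-p_n)\Big\|_1\le\sqrt{\frac J{bN}}.$$

Also, $\Gamma_N\ge\gamma_{N-1}+1/(N\gamma_{N-1})\ge2/\sqrt N$. Combining these facts with (4), (5), (16) and $\operatorname{col}(\theta_n)\le C_1\ell_n$ proves (15) and its almost sure version.

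Under the last assumptions, $\Gamma_N\to0$. This gives item 1 and shows that the average of $\ell_n$ tends to zero. By Lemma 4, the iterations that are not localized have density zero. When $\theta_n$ is localized at $j$, any other label costs at least $2\Delta^2/9$, so $1-p_{n,j}\le9\ell_n/(2\Delta^2)$. Since the average of $p_n$ tends to $\nu$, item 2 follows.

When $\theta_n$ is localized at $j$, moving all its mass to $y_j$ shows that

$$|h(\theta_n)-W(\delta_{y_j},\nu)|\le R\int|x-y_j|\,d\mu_{\theta_n}\le R\sqrt{2\ell_n}.$$

The average of $h(\theta_n)$ therefore tends to $\sum_j\nu_jW(\delta_{y_j},\nu)=\operatorname{Var}\nu$. □

**Remark 1** (Entropic regularization). The theorem depends on the singularity behind the counter-example of Anonymous (n.d.). Take $\nu=\frac12(\delta_{-1}+\delta_1)$, $\psi_0=0$ and $g_{\theta_0}\equiv0$. With any positive entropic regularization, both stochastic gradients vanish, so $\bar\mu_N=\delta_0$ for all $N$. Without regularization, each sample is assigned to one data point and this fixed point disappears.

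**Remark 2** (Longer inner loops). Suppose that each generator step uses a fresh batch and follows $K$ warm-started dual steps of size at most $\gamma\le1$, possibly averaged as in Anonymous (n.d.). The dual variable stays in the convex set $Q$, and (16) holds with $\gamma_n$ replaced by $K\gamma$. The long-run average of $\operatorname{col}(\theta_n)$ is thus at most $C_0C_1K\gamma$. Our bound on $W(\bar\mu_N,\nu)$ needs both updates to use the same assignment map, and we do not claim it for that variant.

### 4.2 Exact order for a constant dual step

**Proposition 2.** *Assume that one update moves each point $g_\theta(z)$ by at most $\Delta/4$, which holds when $\eta$ is small. There are $c_0,\gamma_*>0$ such that, for every constant dual step $\gamma\le\gamma_*$, almost surely*

$$c_0\gamma\le\liminf_{N\to\infty}W(\bar\mu_N,\nu)\le\limsup_{N\to\infty}W(\bar\mu_N,\nu)\le C\gamma.$$

*Proof.* The upper bound is part of Theorem 3. Let $\nu_*=\min_j\nu_j$, and cut time into consecutive windows of length $T=\lceil4S/(\gamma\nu_*)\rceil$.

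Suppose that all the iterates of a window $I$ are localized. The balls $B(y_j,\Delta/3)$ are at distance at least $\Delta/3$ from each other, so the index $j$ is constant on $I$. Summing the dual updates over $I$ gives

$$\sum_{n\in I}(1-\hat p_{n,j})\ge T(1-\nu_j)-2S/\gamma\ge T\nu_*/2.$$

Consequently $\sum_{n\in I}\mathcal L_n(\theta_n)\ge T\nu_*\Delta^2/9$.

By (16) and the martingale law of large numbers, $\limsup\frac1N\sum_{n<N}\mathcal L_n(\theta_n)\le C_0\gamma$. Such windows therefore have upper density at most $9C_0\gamma/(\nu_*\Delta^2)$, which is at most $\frac12$ for small $\gamma$. Every other window contains an iterate with $D(\theta_n)\ge D_0$. Finally,

$$W(\bar\mu_N,\nu)\ge\frac1N\sum_{n<N}D(\theta_n),\tag{17}$$

so the lower limit is at least $D_0/(2T)\ge\gamma D_0\nu_*/(10S)$. □

## 5 Stabilization as a Metastable Phase

The constant of Theorem 3 is large. For fixed data, uniform noise on a cube and $f$ Lipschitz in $z$, the choices (11) give $\log C=O(b^5\eta^{-3}\log(2b/\eta))$. We do not claim that these powers are optimal. The next example shows that an exponential dependence is necessary, and explains how the theorem is compatible with the stabilization seen in experiments.

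Let $\nu=\frac12(\delta_{-1}+\delta_1)$ and $g_\theta(z)=Az+\beta$, with $\zeta$ uniform on $[-1,1]$, $\mathcal A=[-2,2]$ and $\mathcal B=[-3,3]$. Monotone transport gives

$$h(A,\beta)=\tfrac18+\tfrac16\big(|A|-\tfrac32\big)^2+\tfrac12\beta^2.$$

**Proposition 3.** *There are $\kappa,\eta_0>0$ with the following property. Start Algorithm 1 at the minimizer $(A,\beta)=(\frac32,0)$, with $\eta\le\eta_0$ and a constant step $\gamma\le\eta^2$. Then, for all $b$ and $N$,*

$$\mathbb P\big(W(\bar\mu_N,\nu)<\min h\big)\le6Ne^{-\kappa b/\eta}.$$

*Proof.* Define $t$ as in Proposition 1, so that the target of $x$ is $\sigma=\operatorname{sign}(x+t)$. Near the initial state,

$$\mathbb E\sigma=\frac{\beta+t}A,\qquad\mathbb E[\sigma z]=\frac12\Big(1-\frac{(\beta+t)^2}{A^2}\Big).$$

Use the coordinates $u=(u_1,u_2,u_3)=(A-\frac32,\ \beta-2t,\ t)$. For small $u$ and $\eta$ the projection is inactive. The expected increments of $A$, $\beta$ and $t$ are then, respectively,

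$$-\tfrac\eta3\big(u_1+O(|u|^2)\big),\qquad-\tfrac\eta3\big(u_2+O(|u|^2)\big),\qquad-\gamma\big(u_3+\tfrac13u_2+O(|u|^2)\big).$$

The increment of $2t$ is at most $\gamma\le\eta^2$ in absolute value. Fix a small $r>0$, and then a small $\eta_0$. Before the first time $\tau$ at which $\|u\|_\infty>r$, we can write

$$u_{i,n+1}=(1-\alpha_i)u_{i,n}+\alpha_i(v_{i,n}+\chi_{i,n}),\qquad(\alpha_1,\alpha_2,\alpha_3)=(\tfrac\eta3,\tfrac\eta3,\gamma).$$

Here $|v_{i,n}|\le r/2$, and $\chi_{i,n}$ is the mean of $b$ conditionally independent centered variables, bounded by an absolute constant. For $n\le\tau$, it follows that $|u_{i,n}|\le r/2+|X_{i,n}|$, where

$$X_{i,n}=\sum_{k<\min(n,\tau)}\alpha_i(1-\alpha_i)^{n-1-k}\chi_{i,k}.$$

The squares of these weights sum to at most $\alpha_i\le\eta$. The Azuma–Hoeffding inequality, applied to the individual samples, gives $\mathbb P(|X_{i,n}|\ge r/2)\le2e^{-\kappa b/\eta}$. A union bound yields $\mathbb P(\tau\le N)\le6Ne^{-\kappa b/\eta}$.

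Before $\tau$ we have $A\ge1$ and $|\beta|\le A$, and direct integration gives

$$D(\theta)=\tfrac18+\tfrac16\big(A-\tfrac32\big)^2+\tfrac12\beta^2\big(1-\tfrac1A\big)\ge\tfrac18.$$

We conclude with (17). □

Take $N=\lfloor e^{\kappa b/\eta}/12\rfloor$ and $\gamma=N^{-1/2}$, which is admissible for small $\eta$. Then $\mathbb EW(\bar\mu_N,\nu)\ge\frac1{16}$ while $\Gamma_N=2/\sqrt N$. Any constant in (15) therefore satisfies $C\ge\sqrt N/32$, which is exponential in $b/\eta$.

## 6 Conclusion

With a sufficiently slow dual variable, semi-discrete Wasserstein training does not solve (1). The generator collapses onto the data points one after another, and spends at each of them a fraction of time equal to its weight. This limit is the same for all architectures satisfying Hypothesis (N). In particular, limiting the capacity of a network does not stop its checkpoints from memorizing the dataset. For the Dirac generator, the long-run cost is small as soon as $\gamma/\eta$ is small. For richer generators, the effect can be hidden by an exponentially long stable phase.

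Our proofs do not cover ReLU activations, unbounded noise or adaptive optimizers. It would also be useful to know which architectures have a polynomial constant in Theorem 3, since those are the ones for which this behavior should be visible in ordinary training runs.

## References

Anonymous. On the gradient formula for learning generative models with regularized optimal transport costs. Paper under double-blind review, n.d.

S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). In *ICML*, 2017.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. In *NeurIPS*, 2023.

C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, and J. Bruna. A mean-field analysis of two-player zero-sum games. In *NeurIPS*, 2020.

F. Farnia and A. Ozdaglar. GANs may have no Nash equilibria. arXiv:2002.09124, 2020.

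T. Fiez and L. Ratliff. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.

A. Gelfand, Y. Chen, L. van der Maaten, and M. Welling. On herding and the perceptron cycling theorem. In *NeurIPS*, 2010.

A. Genevay, M. Cuturi, G. Peyré, and F. Bach. Stochastic optimization for large-scale optimal transport. In *NeurIPS*, 2016.

I. Goodfellow. NIPS 2016 tutorial: Generative adversarial networks. arXiv:1701.00160, 2016.

P. Grnarova, K. Y. Levy, A. Lucchi, T. Hofmann, and A. Krause. An online learning approach to generative adversarial networks. In *ICLR*, 2018.

J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

Y.-P. Hsieh, C. Liu, and V. Cevher. Finding mixed Nash equilibria of generative adversarial networks. In *ICML*, 2019.

H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. arXiv:2207.00957, 2022.

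T. Lin, C. Jin, and M. I. Jordan. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. arXiv:2408.11974, 2024.

L. Metz, B. Poole, D. Pfau, and J. Sohl-Dickstein. Unrolled generative adversarial networks. In *ICLR*, 2017.

A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization*, 19(4):1757–1780, 2009.

Y. Wang, L. Zhang, and J. van de Weijer. Ensembles of generative adversarial networks. arXiv:1612.00991, 2016.

M. Welling. Herding dynamical weights to learn. In *ICML*, 2009.

S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis. *Journal of Nonlinear Science*, 33, 2023.
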